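# NONDEGENERACY AND UNIQUENESS IN MULTIDIMENSIONAL SCALING OF GENERIC HIGH-DIMENSIONAL DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $n$ points of $R^D$ be scaled into $R^m$ by minimizing *STRESS* with fixed positive weights. We prove that if $D\ge 36m$, then for every $n$ and all data outside a proper algebraic set, the Hessian at each stationary point is nonsingular modulo rigid motions. For such data, noncongruent stationary points have different values, so the global minimizer is unique up to congruence. A descent algorithm with exact line searches converges quadratically to a local minimum from every start with distinct points. The proofs rest on a lower bound for the number of parameters in a system of forces that is in equilibrium on a generic point set. The case $D<36m$ is left open.

**Key words:** multidimensional scaling, generic data, uniqueness, equilibrium forces, quadratic convergence.

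**1. Introduction.** Multidimensional scaling (MDS) draws $n\ge2$ objects as points $x_1,\dots,x_n\in R^m$ whose distances $d_{ij}(X)=\|x_i-x_j\|$ imitate given dissimilarities $\delta_{ij}$. The configuration $X$ is chosen to minimize the *STRESS* function

$$f(X)=\sum_{i<j}w_{ij}\big(d_{ij}(X)-\delta_{ij}\big)^2,\qquad w_{ij}>0. \tag{1}$$

Two basic questions are whether the best picture is unique, and whether the Hessian at a local minimum is nonsingular apart from rigid motions. The second governs the speed of local algorithms, including majorization (de Leeuw, 1988).

Žilinskas (1996) asserted that the Hessian becomes positive definite once $x_1=0$ is imposed, and inferred quadratic convergence of conjugate gradients. For $m\ge2$, however, rotations remain in the kernel. Removing them does not repair the argument, since it discards a term of the second derivative that was shown to vanish in only one direction.

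If all the $\delta_{ij}$ vary independently, nondegeneracy and uniqueness for almost all values belong to the standard theory of nearest points (Friedland and Stawiska, 2015; Draisma et al., 2016). But in the analysis of multidimensional data the $\delta_{ij}$ are distances between observations $y_1,\dots,y_n\in R^D$. For $n>D+1$ such dissimilarities form a null set, about which that theory says nothing. There are only $nD$ parameters for $n(n-1)/2$ dissimilarities, and Sard's theorem cannot be applied directly. The recent landscape theorems of Criscitiello (2026) and Yan and Zhao (2026) concern squared distances and an embedding dimension larger than that of the data. We know of no earlier answer to either question for $D>m\ge2$ and arbitrary $n$.

We consider, slightly more generally,

$$\delta_{ij}(Y)=\big(c_{ij}+\|y_i-y_j\|^2\big)^{1/2},\qquad Y=(y_1,\dots,y_n)\in(R^D)^n, \tag{2}$$

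with fixed $c_{ij}=c_{ji}\ge0$. Euclidean data have $c_{ij}=0$. Other values can represent further features of the objects, for instance discrete ones. A statement holds for *generic* $Y$ if it holds outside the zero set of a nonzero polynomial, which may depend on the weights and the $c_{ij}$. It then holds with probability one whenever $Y$ has a joint density. Some exceptions are unavoidable. For a regular simplex with $n\ge m+2$ and unit weights, relabelling a minimizer gives noncongruent minimizers.

We answer both questions affirmatively for generic $Y$ and every $n$, provided $D\ge36m$ (Theorem 2). Under the same assumptions we obtain quadratic convergence (Theorem 3). A negative answer on an open set of data would produce forces along the segments $y_iy_j$ that are in equilibrium and are described by $2m$ numbers per object. Theorem 1, the main step, shows that at least $\lfloor D/3\rfloor/6$ numbers are needed per object on which the forces act.

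Turning a coincidence at a generic configuration into an equilibrium is an idea from rigidity theory (Connelly, 2005; Gortler et al., 2010). The method of Section 2, which follows a continuum of equilibria to infinity in the complex domain, comes from celestial mechanics (Hampton and Moeckel, 2006; Albouy and Kaloshin, 2012).

**2. One point has finitely many positions of equilibrium.** Points of $R^L$ are in *general position* if every subset of at most $L+1$ of them is affinely independent. In that case every subset lying in a hyperplane is affinely independent. The dot product is extended bilinearly to complex vectors.

**Lemma 1.** *Let $z_j$, $j\in J$, be finitely many, and at least $L+1$, points of $R^L$ in general position. Let $c_j>0$ and $t_j\neq0$ be real, and let $q$ be a positive integer. Put $Q_j(y)=c_j+(y-z_j)\cdot(y-z_j)$. Then the equation*

$$\sum_{j\in J}t_j\,Q_j(y)^{-q/2}(y-z_j)=0 \tag{3}$$

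*has finitely many solutions $y\in R^L$.*

*Proof.* Suppose there are infinitely many. With $\rho_j=\sqrt{Q_j(y)}$, they lie on the complex algebraic set

$$\Big\{(y,\rho):\ \rho_j\ne0,\ \ \rho_j^2=Q_j(y),\ \ \sum_jt_j\rho_j^{-q}(y-z_j)=0\Big\}.$$

Some irreducible component $Z$ contains infinitely many of them. We claim that all ratios $\rho_j/\rho_l$ are bounded on $Z$.

Otherwise $\rho_\alpha/\rho_\beta\to0$ along a sequence in $Z$, for some $\alpha,\beta\in J$. Put $\lambda_j=t_j\rho_j^{-q}/\max_l|t_l\rho_l^{-q}|$ and pass to a subsequence on which $\lambda\to\bar\lambda\ne0$. Let $T$ be the support of $\bar\lambda$. For $j\in T$ we have $\rho_j=O(|\rho_\alpha|)$. Thus

$$Q_j=o(|Q_\beta|)\quad(j\in T),\qquad \Big(\sum_j\lambda_j\Big)y=\sum_j\lambda_jz_j. \tag{4}$$

We show that the points $z_j$, $j\in T$, lie in a hyperplane and are affinely dependent, contrary to general position. After passing to a further subsequence there are two cases.

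Suppose $y\to\xi+\mathrm i\eta$ with real $\xi,\eta$. By (4), $Q_j(\xi+\mathrm i\eta)=0$ for $j\in T$. That is,

$$c_j+\|\xi-z_j\|^2=\|\eta\|^2,\qquad \eta\cdot(\xi-z_j)=0.$$

Hence $\eta\neq0$, and these $z_j$ lie in a hyperplane. Taking the dot product of $\sum\bar\lambda_j(\xi+\mathrm i\eta-z_j)=0$ with $\eta$ gives $\sum\bar\lambda_j=0$. Then also $\sum\bar\lambda_jz_j=0$, which is an affine dependence.

Suppose instead that $\|y\|\to\infty$ and $y/\|y\|\to u\ne0$. All differences $Q_j-Q_l$ are $O(\|y\|)$. So (4) gives $Q_\beta=O(\|y\|)$, and then $Q_j=o(\|y\|)$ for $j\in T$. Dividing $Q_j-Q_l$ by $\|y\|$, we find that $u$ is orthogonal to the real space $E$ spanned by the $z_j-z_l$, $j,l\in T$. Hence these points lie in a hyperplane.

The second relation in (4) shows that $\sum\bar\lambda_j=0$ and that $v=\sum\bar\lambda_jz_j$ is a multiple of $u$. Thus $v$ belongs to $E+\mathrm iE$ and is orthogonal to $E$. Therefore $v=0$, again an affine dependence. The claim is proved.

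A bounded regular function on an irreducible complex variety is constant, since its image is either a point or a cofinite set. Label $L+1$ of the centres $0,\dots,L$. The real solutions on $Z$ then satisfy $Q_j=\gamma_jQ_0$, $j=1,\dots,L$, with real constants $\gamma_j$.

Put $\tau=Q_0(y)$. The equations $Q_j-Q_0=(\gamma_j-1)\tau$ form a nonsingular linear system for $y$, so $y=y^0+\tau y^1$ with fixed real vectors $y^0,y^1$. If $y^1\ne0$, the quadratic equation $\tau=Q_0(y^0+\tau y^1)$ leaves at most two values of $\tau$. In either case there are finitely many $y$, a contradiction. ∎

**3. Equilibrium forces need many parameters.** From now on we consider only $Y$ with distinct points. Fix a positive integer $p$. A symmetric real array $s=(s_{ij})_{i\ne j}$ is an *equilibrium* at $Y$ if

$$\sum_{j\ne i}s_{ij}\,\delta_{ij}(Y)^{-p}(y_i-y_j)=0,\qquad i=1,\dots,n. \tag{5}$$

For *STRESS* we need $p=1$. If $p=1$ and $c_{ij}=0$, then $s_{ij}$ is the force along the segment $y_iy_j$.

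**Theorem 1.** *Let $D\ge3$ and $h=\lfloor D/3\rfloor$. Let $s(Y)$ be an equilibrium depending smoothly on $Y$ in a nonempty open set $U\subset(R^D)^n$. Suppose that the pairs with $s_{ij}\neq0$ form the same nonempty graph $\Gamma$ throughout $U$, with $r$ nonisolated vertices. If the derivative of $s$ has rank at most $\kappa$ on $U$, then*

$$\kappa\ge hr/6.$$

*Proof.* We shall differentiate (5) in a direction that leaves $s$ unchanged and removes all interactions inside a large set of points. Lemma 1 will then apply to each of those points separately.

Write $y_i=(a_i,b_i)\in R^h\times R^L$, where $L=D-h\ge2h$. Shrink $U$ so that each of the families $(y_i)$, $(a_i)$, $(b_i)$ is in general position. Let $R_\Gamma$ be the set of nonisolated vertices. By (5), every vertex of $R_\Gamma$ has degree at least $D+1$.

Fix the $a_i$ at values occurring in $U$, and let $U_a$ be the corresponding slice of $U$. For a displacement $u\in(R^h)^n$ of the $a_i$, put

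$$\ell_{ij}(u)=(a_i-a_j)\cdot(u_i-u_j).$$

For $I\subset R_\Gamma$, let $P_I$ be the space of those $u$ for which $\ell_{ij}(u)=0$ on all edges of $\Gamma$ inside $I$. Given a subspace $K\subset P_I$, call an edge of $\Gamma$ *active* if its form $\ell_{ij}$ does not vanish identically on $K$.

*Step 1. There is a set $I\subset R_\Gamma$ such that, for every subspace $K$ of codimension at most $\kappa$ in $P_I$, at least $r/3-\kappa/h$ vertices of $I$ meet an active edge.*

Consider partitions $R_\Gamma=R_1\cup R_2$, together with sets $B$ of edges of $\Gamma$ between $R_1$ and $R_2$ in which all degrees are at most $h$. Choose the partition and $B$ so that $|B|$ is largest. We use the fact that at most $k$ members of a linearly independent family of forms can vanish on a subspace of codimension $k$.

If $|B|\ge hr/3$, take $I=R_1$. The displacements that vanish on $I$ form a subspace of $P_I$. On it the forms belonging to $B$ are independent, because at each $j\in R_2$ there are at most $h$ vectors $a_j-a_i$ involved, and these are independent. Hence at least $|B|-\kappa$ edges of $B$ are active. They meet at least $(|B|-\kappa)/h$ vertices of $I$.

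If $|B|<hr/3$, let $I$ consist of the vertices $i\in R_\Gamma$ with $\deg_B i<h$. Each $i\in I$ has at most $2\deg_Bi$ neighbours in $I$, for the following two reasons.

- Any such neighbour on the opposite side is joined to $i$ in $B$, or else $B$ could be enlarged.
- There are at most $\deg_Bi$ such neighbours on the same side. Otherwise we could delete the edges of $B$ at $i$, move $i$ across, and join it to $\deg_Bi+1$ of them.

The number $e$ of edges inside $I$ therefore satisfies

$$e\le\sum_{i\in I}\deg_Bi=2|B|-h(r-|I|).$$

Moreover, each $i\in I$ has at least $D+1-2(h-1)\ge h$ edges leaving $I$. Select $h$ of them at each $i$. The resulting $h|I|$ forms are independent, as is seen on displacements supported on $I$. The codimension of $K$ in $(R^h)^n$ is at most $\kappa+e$. So the number of selected edges that are active is at least

$$h|I|-\kappa-e\ \ge\ hr-2|B|-\kappa\ >\ hr/3-\kappa.$$

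They meet at least $r/3-\kappa/h$ vertices of $I$. This completes Step 1.

*Step 2. Choice of a displacement.* For $Y\in U_a$, let $A(Y)$ be the linear map sending $u\in P_I$ to the derivative of $s$ in the direction $(u,0)$. Choose $Y^0\in U_a$ at which its rank is largest. This rank is at most $\kappa$, and it is constant near $Y^0$ in $U_a$.

Apply Step 1 to $K=\ker A(Y^0)$. Let $I'$ be the set of vertices of $I$ that meet an active edge, so that

$$|I'|\ge r/3-\kappa/h. \tag{6}$$

Choose $u^0\in K$ with $\ell_{ij}(u^0)\ne0$ on all active edges, and choose a complement $C$ of $K$ in $P_I$. Near $Y^0$, the restriction of $A(Y)$ to $C$ is an isomorphism onto the range of $A(Y)$. Hence there is a smooth function $u(Y)\in u^0+C$ with

$$A(Y)u(Y)=0,\qquad u(Y^0)=u^0.$$

Its derivative has rank at most $\dim C\le\kappa$.

Differentiate the last $L$ coordinates of (5) in the direction $(u(Y),0)$. This gives

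$$\sum_{j\ne i}t_{ij}\,\delta_{ij}^{-p-2}(b_i-b_j)=0,\qquad t_{ij}=s_{ij}(Y)\,\ell_{ij}(u(Y)). \tag{7}$$

We have $t_{ij}=0$ whenever $i,j\in I$. For $i\in I'$ and $Y$ near $Y^0$, some $t_{ij}$ is nonzero. By (7) and general position, at least $L+1$ of them are then nonzero.

*Step 3. Counting dimensions.* Let only the $b_i$ with $i\in I'$ vary, near their values at $Y^0$. As a function of these $L|I'|$ variables, the map $(s,u)$ has rank at most $2\kappa$.

Suppose $L|I'|>2\kappa$. The constant rank theorem, applied at a point of maximal rank, gives a nonconstant curve on which both $s$ and $u$ are constant. Some $b_i$ with $i\in I'$ takes infinitely many values on this curve. In its equation (7), the coefficients $t_{ij}$ are constant, and so are all the $b_j$ with $t_{ij}\ne0$. This contradicts Lemma 1 with

$$z_j=b_j,\qquad c_j=c_{ij}+\|a_i-a_j\|^2>0,\qquad q=p+2.$$

Hence $2h|I'|\le L|I'|\le2\kappa$. Together with (6), this yields $\kappa\ge hr/6$. ∎

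The order $Dr$ cannot be improved, since an equilibrium may be chosen to depend only on the $r$ points on which it acts. The restriction $p>0$ is essential. For $p=0$, any affine dependence $\alpha$ of the $y_i$ gives the equilibrium $s_{ij}=\alpha_i\alpha_j$, with one parameter per point.

We shall use the following standard *selection principle* (Bochnak et al., 1998). Let $\mathcal S$ be a semialgebraic set of pairs $(Y,\xi)$. Then either no $\xi$ has $(Y,\xi)\in\mathcal S$ for generic $Y$, or there is a smooth semialgebraic map $\xi(Y)$ on a nonempty open set with $(Y,\xi(Y))\in\mathcal S$.

**Corollary.** *Let $D\ge36m$, and let $\sigma_{ij}$, $i<j$, be semialgebraic functions on subsets of $R^{2m}$. For generic $Y$, every equilibrium of the form*

$$s_{ij}=\sigma_{ij}(\theta_i-\theta_j),\qquad \theta_1,\dots,\theta_n\in R^{2m},$$

*is zero.*

*Proof.* Otherwise there is a smooth family $s(Y)\ne0$ of this form on an open set. Near a point where its support is largest, the support is a constant graph, say with $r$ nonisolated vertices. The nonzero entries are determined by $r-1$ differences of the corresponding $\theta_i$. Thus $s(Y)$ lies in a semialgebraic set of dimension at most $2m(r-1)$, which bounds the rank of its derivative. But $h\ge12m$, so Theorem 1 requires the rank to reach $2mr$. ∎

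**4. Stationary points of *STRESS* are nondegenerate.** Call $X$ *regular* if its points are distinct. A *stationary point* is a regular $X$ with $\nabla f(X)=0$.

Suppose that some points of $X$ coincide and that the direction $S$ separates every coinciding pair. Then, near $t=0$,

$$f(X+tS)=\text{a smooth function}-\gamma|t|,\qquad\gamma>0. \tag{8}$$

Consequently every local minimum is regular (de Leeuw, 1984). So is every minimum on a line that passes through a regular configuration (Žilinskas, 1996, Theorem 1).

Let $T(X)$ be the space of infinitesimal rigid motions $v_i=Mx_i+b$ with $M^\top=-M$. At a stationary point, invariance of $f$ implies that $T(X)$ lies in the kernel of the Hessian $H$.

**Theorem 2.** *Let $D\ge36m$ and $n\ge2$, and fix the $w_{ij}>0$ and $c_{ij}\ge0$. For generic $Y$, the function (1) with dissimilarities (2) has the following properties.*

(a) *At every stationary point, $\ker H=T(X)$.*

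(b) *The points of every stationary configuration are in general position in their affine hull.*

(c) *Noncongruent stationary points have different values of $f$. There are finitely many stationary points up to congruence.*

*In particular, the global minimizer is unique up to congruence.*

*Proof.* Regard $d(X)$ and $\delta(Y)$ as vectors indexed by pairs, with derivatives $G$ and $\Delta$ respectively. Let $W=\operatorname{diag}(w_{ij})$, and write $x_{ij}=x_i-x_j$, and similarly for other differences. Then

$$\nabla_Xf=2G^\top W(d-\delta),\qquad \nabla_Yf=-2\Delta^\top W(d-\delta),\qquad (GV)_{ij}=\frac{x_{ij}\cdot v_{ij}}{d_{ij}}.$$

Equation (5) with $p=1$ reads $\Delta^\top s=0$. If $X(Y)$ is a smooth family of stationary points, with derivative $X'$, then

$$HX'=2G^\top W\Delta. \tag{9}$$

All conditions below are semialgebraic. By the selection principle, it is enough to exclude a smooth family of counterexamples on an open set. Only finitely many forms of $s$ will occur, and we remove from that open set the exceptions given for them by the Corollary.

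*Step 1. Configurations of full rank.* Let $k\le m$, and consider *STRESS* in $R^k$ at configurations whose affine hull is $R^k$. For these, $\ker G=T(X)$. Indeed, let $GV=0$ and translate so that $x_1=v_1=0$. Then $x_i\cdot v_j+x_j\cdot v_i=0$ for all $i,j$. Every linear relation among the $x_i$ therefore holds among the $v_i$, so $v_i=Mx_i$ with $M$ skew.

The array $WGV$ has the form required in the Corollary, with $\theta_i=(x_i,v_i)$ padded by zeros. Hence

$$\Delta^\top WGV=0\quad\Longrightarrow\quad V\in T(X). \tag{10}$$

For a smooth family of stationary points, $HV=0$ and (9) give $\Delta^\top WGV=0$. This proves (a) for configurations of full rank in $R^k$.

*Step 2. General position.* Take such a family, and a vector $\xi$ orthogonal both to $T(X)$ and to the range of $X'$. By Step 1, $\xi=HV$ for some $V$. By (9),

$$0=X'^\top HV=2\Delta^\top WGV.$$

So $V\in T(X)$ by (10), and $\xi=0$.

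It follows that $(Y,g)\mapsto gX(Y)$, where $g$ is a rigid motion, is a submersion. Its image contains an open set of configurations. Therefore no fixed set of $k+1$ points can be affinely dependent throughout the family.

Every stationary point in $R^m$ is congruent to $(X_0,0)$, where $X_0$ is stationary and of full rank in some $R^k$. This proves (b).

*Step 3. Configurations of smaller rank.* At $(X_0,0)$ with $k<m$, the Hessian is the direct sum of the Hessian $H_0$ in $R^k$ and $m-k$ copies of the quadratic form $2\Omega$, where

$$\Omega(z)=\sum_{i<j}w_{ij}\Big(1-\frac{\delta_{ij}}{d_{ij}}\Big)z_{ij}^2,\qquad z\in R^n.$$

The rigid motions contribute the vectors $z_i=\alpha\cdot x_i+\beta$ to $\ker\Omega$. We must show that there are no others.

Let $X_0(Y)$ and $z(Y)\in\ker\Omega$ be smooth families. The gradient of $\Omega(z)$ with respect to $X_0$, with $z$ and $Y$ fixed, is orthogonal to $T(X_0)$ by invariance. By Step 1 it equals $H_0V$ for some $V$.

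Differentiate the identity $\Omega(z)=0$ with respect to $Y$. The derivative of $z$ drops out because $z\in\ker\Omega$. Using (9) in $R^k$, we get $\Delta^\top s=0$ with

$$s_{ij}=w_{ij}\,\frac{2x_{ij}\cdot v_{ij}-z_{ij}^2}{d_{ij}}.$$

Here $\theta_i=(x_i,v_i,z_i)$ has $2k+1\le2m$ coordinates, so $s=0$ by the Corollary.

Translate so that $x_1,v_1,z_1$ all vanish. Polarization gives $z_iz_j=x_i\cdot v_j+x_j\cdot v_i$. Thus $\sum\mu_ix_i=0$ implies $(\sum\mu_iz_i)^2=0$, and $z_i$ is a linear function of $x_i$. This completes (a).

*Step 4. Distinct values.* Let $X(Y)$ and $\tilde X(Y)$ be smooth families of stationary points with equal values of $f$. Differentiating this equality gives

$$\Delta^\top W\big(d(X)-d(\tilde X)\big)=0.$$

The Corollary, with $\theta_i=(x_i,\tilde x_i)$, yields $d(X)=d(\tilde X)$. Hence the configurations are congruent.

For fixed $Y$, the stationary set is semialgebraic. It has finitely many connected components, each connected by piecewise smooth paths, so $f$ takes finitely many values on it. This proves (c).

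Finally, $f$ is coercive modulo translations. It attains its minimum, and by (8) every minimizer is a stationary point. ∎

**5. Regularization and quadratic convergence.** Let $Y$ have the properties in Theorem 2. To remove rotations as well as translations, use the subspace

$$\mathcal L=\{X:\ x_{il}=0\ \text{ for all } l\ge i\}.$$

By Gram–Schmidt orthogonalization, every configuration is congruent to one in $\mathcal L$.

Let $X\in\mathcal L$ be a stationary point of $f$ whose affine hull has dimension $k$. By (b), the points $x_1,\dots,x_{k+1}$ are affinely independent. So $x_{l+1,l}\ne0$ for $l\le k$, and all points lie in the span of the coordinate vectors $e_1,\dots,e_k$.

If a rigid motion $v_i=Mx_i+b$ belongs to $\mathcal L$, then $b=0$ and $Me_l\in\operatorname{span}(e_1,\dots,e_l)$ for $l\le k$. Skew symmetry gives successively $Me_1=\dots=Me_k=0$. Thus $T(X)\cap\mathcal L=\{0\}$. By (a), *the Hessian of $f|_{\mathcal L}$ is positive definite at every local minimum of $f$ lying in $\mathcal L$.*

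This is the property sought by Žilinskas (1996). Near such a minimum $X^*$, the function $f$ is analytic, so the theorem of Cohen (1972) applies. Run the Polak–Ribière method in $\mathcal L$ from a nearby point, with exact local line searches and a restart every $N=\dim\mathcal L$ steps. Then

$$\|X^{\nu+N}-X^*\|\le C\|X^\nu-X^*\|^2$$

at the restart indices. The restarts are a hypothesis of that theorem; compare Crowder and Wolfe (1972).

Quadratic convergence at each step, from an arbitrary regular start, is obtained as follows. Fix a regular configuration $S_0$. Given a regular $X^\nu$, move it into $\mathcal L$ by an isometry and form three more directions:

- $S_1=-\nabla f(X^\nu)$;
- $S_2$, a unit eigenvector for the smallest eigenvalue of the full Hessian;
- $S_3$, the Newton step for $f|_{\mathcal L}$, or zero if that step is undefined.

Then put

$$X^{\nu+1}\in\operatorname{argmin}\{f(X):\ X=X^\nu+tS_l,\ \ t\in R,\ \ l=0,1,2,3\}. \tag{11}$$

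The minimum exists, since $f$ is coercive or constant on each line. By (8), all iterates are regular.

The values decrease to a limit $f^*$, and the iterates, placed in $\mathcal L$, are bounded. Let $\bar X$ be an accumulation point. Passing to the limit in $f(X^\nu+tS_0)\ge f^*$ shows that $t=0$ minimizes $f(\bar X+tS_0)$. Hence $\bar X$ is regular by (8), and the derivatives of $f$ are continuous there.

The same argument with $S_1$ gives $\nabla f(\bar X)=0$. With a convergent subsequence of the vectors $S_2$, it shows that the Hessian at $\bar X$ is positive semidefinite. By (a), the Hessian is positive definite on the normal space to the congruence class of $\bar X$. So $\bar X$ is a local minimum, and near it $f-f^*$ is comparable to the squared distance from that class.

By (c), all accumulation points belong to one congruence class. If $\varepsilon_\nu$ is the distance from $X^\nu$ to this class, then

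$$\varepsilon_\nu\to0,\qquad f(X^\nu)-f^*\asymp\varepsilon_\nu^2.$$

Near each accumulation point $\bar X$, the Hessian of $f|_{\mathcal L}$ is positive definite. The usual estimate for Newton's method gives

$$f(X^{\nu+1})-f^*\le f(X^\nu+S_3)-f^*\le C_1\|X^\nu-\bar X\|^4\le C_2\big(f(X^\nu)-f^*\big)^2.$$

The set of accumulation points is compact, so one constant $C_2$ serves for all large $\nu$. We have proved the following.

**Theorem 3.** *Let $D\ge36m$ and $n\ge2$, and fix the $w_{ij}>0$ and $c_{ij}\ge0$. For generic $Y$ and every regular start, algorithm (11) converges, up to congruence, to a local minimum of STRESS. The convergence is quadratic: $\varepsilon_{\nu+1}\le C\varepsilon_\nu^2$ for all large $\nu$.*

The constant, and the index from which the estimate holds, depend on the data and the start. No bound on them is claimed.

**6. Extensions and an open case.** Theorem 2 also holds for the criterion of Sammon (1969), which is $\sum w_{ij}(d_{ij}-\delta_{ij})^2/\delta_{ij}$. Here the only term involving both $X$ and $Y$ is $\sum w_{ij}d_{ij}^2/\delta_{ij}$. The same proof applies with $p=3$ and the arrays

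$$w_{ij}\,x_{ij}\cdot v_{ij},\qquad w_{ij}\big(2x_{ij}\cdot v_{ij}-z_{ij}^2\big),\qquad w_{ij}\big(d_{ij}^2(X)-d_{ij}^2(\tilde X)\big).$$

Uniqueness of the fitted distances extends to any semialgebraic norm in the embedding space, such as the city-block norm, again for $D\ge36m$ and generic $Y$. Otherwise we could select two families of global minimizers with different distances, on an open set where the optimal value is smooth. With either minimizer frozen at a point $Y^0$, *STRESS* as a function of $Y$ touches the optimal value from above at $Y^0$. The two gradients in $Y$ therefore agree. This gives the equilibrium of Step 4 in Section 4, contrary to the Corollary.

For planar scaling the theorems require 72 continuously varying features. We do not expect the constant 36 to be sharp. However, the proof needs displacements of the data that preserve $2m$ parameters per object, so it cannot be expected to reach small $D$. Whether Theorem 2 holds for every $D>m$, and in particular for scaling from $R^3$ into $R^2$, is not settled here.
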